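\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\boxit}[1]{\par\medskip\noindent\fbox{\parbox{0.97\linewidth}{#1}}\par\medskip}

\title{The Exact Error Threshold for Efficient\\ List-Decodable Gaussian Mean Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

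\begin{document}
\maketitle

\begin{abstract}
In {\em list-decodable Gaussian mean estimation}, an $\alpha$-fraction of a dataset in $\R^n$ is sampled from $N(\mu,I)$, the rest is adversarial, and one seeks a short list containing an approximation to $\mu$. With about $n^d$ samples, known polynomial time algorithms have error $O_d(\alpha^{-1/(2d)})$. We identify the exact threshold for the error, for every $\alpha\le1/2$ and every $d$. It is the number $\rho_d(\alpha)$ at which the shift $p(x)\mapsto p(x+\rho)$, acting on univariate polynomials of degree at most $d$ with the Gaussian $L^2$-norm, has norm $\alpha^{-1/2}$.

\medskip\noindent{\bf Algorithm.} For fixed $d$ and $\eta>0$, we give a polynomial time algorithm that uses $O(n^d\log n/\alpha)+n\cdot\poly(1/\alpha)$ samples and returns $O(1/\alpha)+2^{O(d)}$ vectors, one of which is within $(1+\eta)\rho_d(\alpha)$ of $\mu$.

\medskip\noindent{\bf Lower Bound.} For any fixed error below $\rho_d(\alpha)$, efficient Statistical Query algorithms and low-degree tests need the equivalent of $n^{d+1-o(1)}$ samples.

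\medskip
We have $\rho_d(\alpha)\sim(d!/\alpha)^{1/(2d)}$ as $\alpha\to0$, and $\rho_d(\alpha)\sim\log(1/\alpha)/(2\sqrt d)$ as $d\to\infty$. The same theorem therefore gives the sharp constant in the low-accuracy regime and the sharp exponent of the dimension in the high-accuracy regime.
\end{abstract}

\section{Introduction}

\subsection{Background}
When most of a dataset is corrupted, no single estimate of its parameters can be trusted, but a short list of estimates can still contain a good one. The basic instance of this task is the following.

\boxit{{\bf Problem: List-Decodable Gaussian Mean Estimation.} Let $0<\alpha\le1/2$. A multiset $T\subset\R^n$ is {\em $\alpha$-corrupted} if it consists of a set $S$ of $\lceil\alpha|T|\rceil$ independent samples from $G\sim N(\mu,I)$, together with points chosen by an adversary who has seen $S$. Given $T$ and $\alpha$, find a short list of vectors. The {\em error} of the list is its Euclidean distance from $\mu$.}

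Charikar, Steinhardt and Valiant~\cite{CSV17} obtained error $\tilde O(\alpha^{-1/2})$ in polynomial time. Diakonikolas, Kane and Stewart~\cite{DKS18} showed that higher moments give a tradeoff. For every $d$, their main theorem yields $O(1/\alpha)$ candidates and error $\tilde O_d(\alpha^{-1/(2d)})$, using $O_d(n^{4d}/\alpha^7)$ samples and time $(nd/\alpha)^{O(d)}$. Using the sum-of-squares method, Kothari and Steinhardt~\cite{KS17} obtained error $O_d(\alpha^{-1/(2d)})$ from $O_d((n\log n)^d/\alpha)$ samples.

These guarantees stop at error of order $\sqrt{\log(1/\alpha)}$, whatever the value of $d$. Chen, Compton, Kane and Li~\cite{CCKL25} showed that any smaller error $\delta$ is possible with a list of size $L=\exp(O(\log^2(1/\alpha)/\delta^2))$, and that this size is needed up to the constant in the exponent. Their algorithm uses $n^{O(\log L)}+\exp(L)$ samples.

Each of these results, as well as the Statistical Query (SQ) lower bound of~\cite{DKS18}, leaves constant factors open in the error or in the exponent of $n$. The two kinds of constants are linked: for fixed $\alpha$, a constant factor in the error is worth a polynomial factor in the number of samples. This leads to the following question.

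\begin{question}\label{q}
Given $\alpha$ and $d$, exactly what error can be achieved efficiently with $\tilde O(n^d)$ samples? Given $\alpha$ and a target error, what is the exponent of $n$ in the sample complexity of efficient algorithms?
\end{question}

\subsection{Our Contributions}
We answer Question~\ref{q} with an algorithm and matching SQ and low-degree lower bounds. The answer is given by a one-dimensional extremal problem.

\begin{definition}[Threshold]
Let $Z\sim N(0,1)$. For $d\in\Z_+$ and $r\ge0$, let
$$\Lambda_d(r)=\max\left\{\E[p(Z+r)^2]\;:\;\deg p\le d,\ \E[p(Z)^2]=1\right\}.$$
For $0<\alpha<1$, let $\rho_d(\alpha)$ be the unique $r>0$ with $\Lambda_d(r)=1/\alpha$. We also set $\rho_0(\alpha)=\infty$.
\end{definition}

The number $\Lambda_d(r)$ is the top eigenvalue of an explicit $(d+1)\times(d+1)$ matrix. Lemma~\ref{lem:Lambda} shows that
\begin{gather}
\rho_1(\alpha)=\frac{1-\alpha}{\sqrt\alpha},\qquad
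\rho_2(\alpha)=\Big(\sqrt{9+2(1-\alpha)^2/\alpha}-3\Big)^{1/2},\label{eq:closed}\\
\frac{\log(1/\alpha)}{2\sqrt d}\;\le\;\rho_d(\alpha)\;\le\;\Big(\frac{d!}{\alpha}\Big)^{1/(2d)}.\label{eq:bounds}
\end{gather}
The lower bound in \eqref{eq:bounds} is asymptotically exact as $d\to\infty$, and the upper bound as $\alpha\to0$.

\begin{theorem}[List-Decoding at the Threshold]\label{thm:main}
Fix $d\in\Z_+$ and $0<\eta<1$. There is an algorithm that, given $0<\alpha\le1/2$ and an $\alpha$-corrupted set of size
$O_{d,\eta}(n^d\log n/\alpha+n\,\alpha^{-O(d^2)})$, runs in time $\tilde O_{d,\eta}(n^{4d})\,\alpha^{-O(d^2)}$ and outputs $O(1/\alpha)+2^{O(d)}$ vectors. With probability at least $9/10$, one of them is within distance $(1+\eta)\rho_d(\alpha)$ of $\mu$. The constants in the list size are absolute.
\end{theorem}

An SQ algorithm with tolerance $\tau$ accesses a distribution by asking for expectations of functions $\R^n\to[-1,1]$, and receives them up to additive error $\tau$. Answering such a query from data costs about $1/\tau^2$ samples.

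\begin{theorem}[SQ Lower Bound]\label{thm:sq}
Fix $d\ge0$, $0<\alpha<1$, $0<\delta<\rho_d(\alpha)$ and $0<c<1/2$. Consider an SQ algorithm that makes at most $2^{n^c}$ queries of tolerance $n^{-(d+1)(1/2-c)}$ and outputs at most $2^{n^c}$ vectors. There is a distribution $\alpha N(\mu,I)+(1-\alpha)E$ on which it achieves error $\delta$ with probability $o(1)$ as $n\to\infty$.
\end{theorem}

Proposition~\ref{prop:ld} gives the same exponent for low-degree tests. Applying Theorem~\ref{thm:main} with $d$ and Theorem~\ref{thm:sq} with $d-1$ yields the following.

\begin{corollary}[Sample Exponent]\label{cor}
Fix $\alpha\le1/2$, $d\in\Z_+$ and $\delta$ with $\rho_d(\alpha)<\delta<\rho_{d-1}(\alpha)$. Error $\delta$ is achievable in polynomial time from $O(n^d\log n)$ samples, while polynomial time SQ algorithms need tolerance $n^{-d/2+o(1)}$. As $\delta\to0$, this exponent is $d=(1+o(1))\log^2(1/\alpha)/(4\delta^2)$.
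\end{corollary}

For example, if $90\%$ of the points are outliers, then $O(n\log n)$ samples give error $2.85$ and $O(n^2\log n)$ samples give error $1.43$. In the SQ model, error $2.84$ already costs $n^{2-o(1)}$ samples, and error $1.42$ costs $n^{3-o(1)}$.

\paragraph{\em Discussion and Comparison to Prior Work.}
Theorem~\ref{thm:main} replaces the errors $\tilde O_d(\alpha^{-1/(2d)})$ of~\cite{DKS18} and $O_d(\alpha^{-1/(2d)})$ of~\cite{KS17} by the exact threshold. It also lowers the dependence of the sample size on $n$ from $n^{4d}$ and $(n\log n)^d$, respectively, to $n^d\log n$. Unlike those guarantees, ours tends to $0$ as $d$ grows. In that regime it replaces the exponent $O(\log^2(1/\alpha)/\delta^2)$ of~\cite{CCKL25} by the exact integer of Corollary~\ref{cor}.

Neither term of the list size can be dropped. Mixtures of distant Gaussians force $\Omega(1/\alpha)$ candidates. For fixed $\alpha$ and large $d$, the list size lower bound of~\cite{CCKL25} at error $(1+\eta)\rho_d(\alpha)$ is $2^{\Omega(d)}$.

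Our results concern fixed $d$ and $\eta$. The dependence of the sample size and running time on these two parameters is large and we have not optimized it. In particular, we claim no improvement in the quasi-polynomial regime where $d$ grows like $\log(1/\alpha)$. As usual, the lower bounds apply to restricted models of computation.

\subsection{Related Work}
Filtering was introduced in~\cite{DKKLMS16}. The plan of filtering until the higher moments look Gaussian outside a low-dimensional subspace, and then treating that subspace separately, goes back to~\cite{DKS17}. It was brought to list-decoding by~\cite{CCKL25}, the work closest to ours, and to missing data by~\cite{DKP26}. These papers control moment tensors in Frobenius norm. For second moments, filtering on the average of many top eigendirections appears in~\cite{DKKLMS18,DKKLT21}. Our filter combines these two ideas. Other higher-moment list-decoding algorithms are given in~\cite{DKKPP22,DHPT24}.

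Our lower bounds use the hidden-direction construction of~\cite{DKS17}, which was applied to this problem in~\cite{DKS18} and, for sum-of-squares, in~\cite{DKPP24}. What is new there is a moment-matching distribution that reaches the threshold.

\subsection{Detailed Overview of Techniques}
\paragraph{The Threshold.} Suppose that the first $2d$ moments of the data in a direction $v$ are those of $N(0,1)$. Squares are nonnegative on the outliers, so $\alpha\E[p(Z+v\cdot\mu)^2]\le\E[p(Z)^2]$ whenever $\deg p\le d$. This says that $|v\cdot\mu|\le\rho_d(\alpha)$. Conversely, for a smaller shift, Gauss quadrature produces outliers that make $2d+1$ moments Gaussian.

\paragraph{Matching $2d$ Moments with $n^d$ Samples.} The Frobenius norm of an empirical moment tensor of order $2d$ is dominated by noise until there are $n^{2d}$ samples. We flatten the tensor into a square matrix and filter on the average of its top $\ell$ singular pairs. This test has small Frobenius norm, so it is nearly zero on a standard Gaussian. It has bounded nuclear norm, so the same holds on $O(n^d\log n)$ samples, even though the test is chosen adaptively. However, the good samples are not centered, and their unknown mean can inflate a test. We therefore average many tests whose influential directions are mutually orthogonal, so that the mean can affect only a few of them.

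\paragraph{From a Subspace to a List.} The filter returns a low-dimensional subspace that passes within about $\rho_d(\alpha)$ of $\mu$. For small $\alpha$, we run a higher-degree algorithm inside it, whose error is negligible in comparison. For constant $\alpha$, searching the subspace would give a list whose size grows as $\eta\to0$. To avoid this, we prove a local form of the filter guarantee, valid on any polyhedral cell. If too many candidates remain, a packing argument shows that the cell of one of them contains too few points. Filtering on that cell then improves this candidate.

\subsection{Organization}
Section~\ref{sec:prelim} collects notation and quoted results. Section~\ref{sec:alg} presents the algorithm and Section~\ref{sec:lb} the lower bounds. Two analytic lemmas are proved in the appendix.

\section{Definitions and Preliminaries}\label{sec:prelim}

\subsection{Notation}
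We assume $n\ge2$. Logarithms are natural, $Z\sim N(0,1)$, and $\phi$ is the density of $N(0,I)$. We write $\E_S$ and $\Pr_S$ when $X$ is uniform on $S$. Subspaces are linear, and $\Pi_V$ is the orthogonal projection onto $V$. Halfspaces may be open or closed. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$. We identify $n^a\times n^b$ matrices with tensors of order $a+b$. For a tensor $A$ of order $k$ and $J\subseteq[k]$, we let $A[y,J]$ be the result of contracting every mode in $J$ with the vector $y$. Running times count arithmetic operations, and we treat singular value decompositions as exact. Throughout, $\Lambda=\Lambda_d$, $\rho=\rho_d(\alpha)$ and $\kappa=2\sqrt d$.

\subsection{Hermite Analysis and the Threshold}
Let $h_0,h_1,\dots$ be the Hermite polynomials, orthonormal under $N(0,1)$. With $Y\sim N(0,I)$, the Hermite tensors are $H_k(x)=\E[(x+\mathrm{i}Y)^{\otimes k}]/\sqrt{k!}$. We use the following standard facts (see~\cite{Jan97}).

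\begin{fact}\label{fact:hermite}
Let $A$ be a tensor of order $k$, and let $v$ be a unit vector.
\begin{enumerate}
\item[(a)] $\ip{v^{\otimes k}}{H_k(x)}=h_k(v\cdot x)$ and $\E[\ip{A}{H_k(Y)}^2]\le\|A\|_F^2$.
\item[(b)] $\|H_k(x)\|_F=O_k((\|x\|_2^2+n)^{k/2})$.
\item[(c)] $\ip{A}{H_k(x+y)}=\sum_{J\subseteq[k]}\sqrt{(k-|J|)!/k!}\;\ip{A[y,J]}{H_{k-|J|}(x)}$.
\item[(d)] If $\deg p\le d$ and $\E[p(Z)^2]=1$, then $\E[p(Z)^4]\le9^d$.
\end{enumerate}
\end{fact}

Parts (b) and (c) are immediate from the definition of $H_k$. The next lemma is proved in Appendix~\ref{app:Lambda}.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is continuous and strictly increasing, and $\Lambda(0)=1$. For $r,s\ge0$,
$$\Lambda(r+s)\le e^{\kappa s}\Lambda(r),\qquad r^{2d}/d!\le\Lambda(r)\le r^{2d}/d!+O_d(1+r^{2d-2}).$$
Moreover, \eqref{eq:closed} and \eqref{eq:bounds} hold. The lower bound in \eqref{eq:bounds} is asymptotically exact for fixed $\alpha$ as $d\to\infty$, and the upper bound for fixed $d$ as $\alpha\to0$.
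\end{lemma}

\subsection{Results from Prior Work}
We use two earlier algorithms as subroutines. The second is the main theorem of~\cite{DKS18} with degree $2d$.

\begin{fact}[\cite{DKK20}]\label{fact:coarse}
Given an $\alpha$-corrupted set with $|T|\ge Cn/\alpha$, for a large absolute constant $C$, one can compute in time $\tilde O(|T|^2n/\alpha^2)$ a list of $O(\alpha^{-2})$ vectors that has error $O(\log(1/\alpha)/\sqrt\alpha)$ with probability at least $0.99$.
\end{fact}

\begin{fact}[{\cite[Theorem 3.1]{DKS18}}]\label{fact:dks}
There is $M=O_d((n'/\alpha)^{O(d)})$ such that, given an $(\alpha/2)$-corrupted set of $M$ points in $\R^{n'}$, one can compute in time $O_d((n'/\alpha)^{O(d)})$ a list of $O(1/\alpha)$ vectors that has error $O_d(\alpha^{-1/(4d)}\log^2(1/\alpha))$ with probability at least $0.99$. We may take $M\ge1000/\alpha$.
\end{fact}

We also need two inequalities.

\begin{fact}[{\cite[Theorem I]{Tro15}}]\label{fact:tropp}
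Let $X_i$ be independent mean-zero $n_1\times n_2$ random matrices, and let $\sigma^2=\max\{\|\sum_i\E X_iX_i^T\|_\op,\|\sum_i\E X_i^TX_i\|_\op\}$. Then
$$\E\Big\|\sum_iX_i\Big\|_\op=O\Big(\sigma\sqrt{\log(n_1+n_2)}+\big(\E\max_i\|X_i\|_\op^2\big)^{1/2}\log(n_1+n_2)\Big).$$
\end{fact}

\begin{fact}[{\cite[Theorem 1.2]{Mou23}}]\label{fact:wills}
If $\|a_i-a_j\|_2\le\|b_i-b_j\|_2$ for all $i,j\in[t]$, then $\int\max_i\phi(x-a_i)\,dx\le\int\max_i\phi(x-b_i)\,dx$.
\end{fact}

These integrals do not change when the points are embedded in a higher dimension.

\section{List-Decodable Mean Estimation Algorithm}\label{sec:alg}
We prove the following more detailed form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:formal}
For some $n'=\min\{n,O_{d,\eta}(\alpha^{-8d})\}$, the list size and error of Theorem~\ref{thm:main} are achieved, with probability at least $9/10$, from
$$|T|=O_{d,\eta}\big(n^d\log n/\alpha+n\,(n'/\alpha)^{O(d)}\big)$$
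points, in time $\tilde O_{d,\eta}(|T|^2n^{2d}\alpha^{-4d}+(n'/\alpha)^{O(d)})$.
\end{theorem}

Since $n'\le n$, the sample size and running time are also $O_{d,\eta}((n/\alpha)^{O(d)})$, as in~\cite{DKS18}. Section~\ref{ssec:rep} gives the deterministic conditions that we need on $S$. Section~\ref{ssec:main} states the main subroutine. Sections~\ref{ssec:small} and~\ref{ssec:large} deduce Theorem~\ref{thm:formal} from it, and Section~\ref{ssec:filter} constructs it.

\subsection{Representative Sets}\label{ssec:rep}

\begin{definition}[Representative Set]\label{def:rep}
Let $0<\gamma\le1$ and $L\ge0$. A set $S$ is {\em $(\gamma,L)$-representative} if:
\begin{enumerate}
\item[(i)] $|\Pr_S[X\in K]-\Pr[G\in K]|\le\gamma$ for every intersection $K$ of at most $L+2$ halfspaces.
\item[(ii)] $\E_S|\ip{A}{H_{a+b}(X-\mu)}|\le\|A\|_F+\gamma\|A\|_*$ for all $0\le a,b\le d$ and all $n^a\times n^b$ matrices $A$.
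\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:rep}
A set of $m\ge C_{d,L}\,n^d\log n/\gamma^2$ independent samples from $G$ is $(\gamma,L)$-representative with probability at least $0.99$.
\end{lemma}
\begin{proof}
The sets in (i) have VC-dimension $O_L(n)$, so (i) holds with probability $0.995$ by the VC inequality~\cite{DL01}.

For (ii), fix $a,b$. Let $x_1,\dots,x_m$ be the samples and let $B_i$ be the $n^a\times n^b$ matrix $H_{a+b}(x_i-\mu)$. By Fact~\ref{fact:hermite}(a), $\E|\ip{A}{B_i}|\le\|A\|_F$. It thus suffices to bound by $\gamma$ the nonnegative random variable
$$\Delta=\sup_{\|A\|_*\le1}\frac1m\sum_i\big(|\ip{A}{B_i}|-\E|\ip{A}{B_i}|\big).$$
Symmetrization and the contraction principle~\cite{LT91} give $\E\Delta\le\frac2m\E\|\sum_i\sigma_iB_i\|_\op$, where the $\sigma_i$ are independent random signs. For a unit vector $u$, Fact~\ref{fact:hermite}(a) gives
$$u^T\E[B_iB_i^T]u=\sum_{j\le n^b}\E\ip{ue_j^T}{B_i}^2\le n^d,$$
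and the same bound holds for $B_i^TB_i$. By Fact~\ref{fact:hermite}(b) and the $\chi^2$ tail bound, $\E\max_i\|B_i\|_\op^2=O_d((n+\log m)^{2d})$. Fact~\ref{fact:tropp} now yields
$$\E\Delta=O_d\Big(\sqrt{n^d\log n/m}+(n+\log m)^d\log n/m\Big)=O_d\Big(\sqrt{n^d\log n/m}\Big).$$
Markov's inequality and a union bound over $a,b$ finish the proof.
\end{proof}

\subsection{The Main Subroutine and the First Stage}\label{ssec:main}

\begin{proposition}[Main Subroutine]\label{prop:main}
For $d\in\Z_+$ and $0<\eps<1$, there are $\gamma=\gamma(d,\eps)>0$ and a deterministic algorithm {\tt FindSubspace} with the following properties. Its input is a multiset $T$ with $|T|\ge n^d$, a number $R\ge1$, a subspace $V_0$, and an intersection $K$ of at most $L$ halfspaces whose normals lie in $V_0$. In time $O_{d,\eps,L}(R^{4d}|T|^2n^{2d})$ it returns a subspace $V\supseteq V_0$ with $\dim V\le\dim V_0+O_{d,\eps}(R^{8d})$.

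If $\dist(\mu,V_0)\le R$ and $T$ contains a $(\gamma,L)$-representative set $S$ with $|S|\ge\alpha|T|$, then
\begin{equation}\label{eq:local}
\alpha\,\Lambda(\dist(\mu,V))\,\big(\Pr[G\in K]-\eps\big)\;\le\;\frac{|T\cap K|}{|T|}+\eps.
\end{equation}
\end{proposition}

We now begin the proof of Theorem~\ref{thm:formal}. On $[\rho_d(1/2),\infty)$ the ratio $\Lambda((1+\eta/4)r)/\Lambda(r)$ is continuous and larger than $1$, and it tends to $(1+\eta/4)^{2d}$. Hence there is $\beta=\beta(d,\eta)\in(0,1]$ such that
\begin{equation}\label{eq:beta}
\alpha\,\Lambda((1+\eta/4)\rho)\ge1+\beta\qquad\text{for all }\alpha\le1/2.
\end{equation}

The first stage of the algorithm runs Fact~\ref{fact:coarse}, obtaining a list $\mathcal C$ with error at most $R=O(1/\alpha)$. It then calls {\tt FindSubspace} with $V_0=\mathrm{span}(\mathcal C)$, $K=\R^n$ and $\eps=\beta/4$. By \eqref{eq:local}, the output $V_1$ satisfies $\alpha\Lambda(\dist(\mu,V_1))\le(1+\eps)/(1-\eps)\le1+\beta$. By \eqref{eq:beta},
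\begin{equation}\label{eq:first}
\dist(\mu,V_1)\le(1+\eta/4)\rho.
\end{equation}
This uses only the events of Fact~\ref{fact:coarse} and Lemma~\ref{lem:rep}, which hold together with probability at least $0.98$. We enlarge $V_1$ so that its dimension is a fixed number $n'=\min\{n,O_{d,\eta}(\alpha^{-8d})\}$.

Since $\rho=\Theta_d(\alpha^{-1/(2d)})$, there is $\alpha_0=\alpha_0(d,\eta)\in(0,1/2)$ such that the error in Fact~\ref{fact:dks} is at most $\eta\rho/4$ whenever $\alpha\le\alpha_0$. The second stage depends on whether $\alpha\le\alpha_0$.

\subsection{Proof of Theorem~\ref{thm:formal} for $\alpha\le\alpha_0$}\label{ssec:small}
We would like to run Fact~\ref{fact:dks} inside $V_1$, but $V_1$ depends on the samples. Subsampling removes this dependence, an idea also used in~\cite{BLMT22}.

\boxit{{\bf Algorithm} {\tt DecodeInSubspace}
\begin{enumerate}
\item Let $Q_0\in\R^{n\times n'}$ be an orthonormal basis of $V_1$, and let $\zeta=\eta/16$. Round each entry of $Q_0$ to the nearest multiple of $\zeta/\sqrt{nn'}$. Then replace all singular values by $1$, and call the result $Q$.
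\item Choose a uniformly random subset $T'\subseteq T$ of size $M$, and run Fact~\ref{fact:dks} on $Q^TT'$.
\item For each vector $y$ returned, output the vector $\hat\mu\in V_1$ with $Q^T\hat\mu=y$.
\end{enumerate}}

Each of the two operations in Step 1 moves the matrix by at most $\zeta/2$ in operator norm, so $\|Q-Q_0\|_\op\le\zeta$. The rounded matrix is a lattice point of Frobenius norm at most $2\sqrt{n'}$. By a volume bound, $Q$ takes at most $O(\sqrt{n'}/\zeta)^{nn'}$ values, so its entropy is $O_\eta(n\,n'^2)$.

\begin{claim}
With probability at least $0.97$, Step 2 returns some $y$ with $\|y-Q^T\mu\|_2\le\eta\rho/4$.
\end{claim}
\begin{proof}
We do not condition on the success of the first stage. Let $m'=\lceil\alpha M/2\rceil$. By Chebyshev's inequality, $|S\cap T'|\ge m'$ with probability at least $0.99$. This event is independent of $(S,Q)$, and we condition on it. Let $S_1$ be a uniformly random ordered $m'$-tuple of distinct members of $S\cap T'$. It is then a uniformly random such tuple from $S$, with indices independent of $(S,Q)$.

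Extend $S_1$ at random to $b=\lfloor|S|/m'\rfloor$ disjoint tuples $S_1,\dots,S_b$. These are independent, each consists of independent samples from $G$, and the pairs $(Q,S_j)$ are identically distributed. Therefore the mutual information satisfies
$$b\cdot I(Q;S_1)\le I(Q;S_1,\dots,S_b)=O_\eta(n\,n'^2).$$
Our sample size allows $|T|$ to be a large multiple of $n\,n'^2M$, and then $I(Q;S_1)\le10^{-4}$. By Pinsker's inequality, the law of $(Q,S_1)$ is within total variation distance $0.01$ of the product of its marginals.

Under the product law, given $Q$, the points of $Q^TS_1$ are independent samples from $N(Q^T\mu,I)$. Generating the other points of $Q^TT'$ from $(Q,S_1)$ by their original conditional law is a valid strategy for an adversary. So Fact~\ref{fact:dks} applies, and it fails with probability at most $0.01$.
\end{proof}

We have $\|Q^Tz\|_2\ge\|z\|_2/2$ for $z\in V_1$, so Step 3 is well defined. We also have $\|Q^Tz\|_2\le\zeta\|z\|_2$ for $z\perp V_1$. For the vector $y$ of the claim,
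$$\|\hat\mu-\Pi_{V_1}\mu\|_2\le2\big\|y-Q^T\mu+Q^T(\mu-\Pi_{V_1}\mu)\big\|_2\le2(\eta\rho/4+2\zeta\rho)=3\eta\rho/4.$$
Together with \eqref{eq:first}, this gives $\|\hat\mu-\mu\|_2\le(1+\eta)\rho$ with probability at least $0.95$. The list has size $O(1/\alpha)$, and the running time follows from Facts~\ref{fact:coarse} and~\ref{fact:dks} and Proposition~\ref{prop:main}. \qed

\subsection{Proof of Theorem~\ref{thm:formal} for $\alpha>\alpha_0$}\label{ssec:large}
In this subsection, ``bounded'' means bounded in terms of $d$ and $\eta$. In particular $1/\alpha$, $\rho$ and $1/\rho$ are bounded. The list size comes from the following lemma, proved in Appendix~\ref{app:pack}. It is a weighted, multiscale version of the packing bounds in~\cite{DKS18,CCKL25}.

\begin{lemma}[Weighted Packing]\label{lem:pack}
There is an integer $L=O(1/\alpha)+2^{O(d)}$ with the following property. Let $c_1,\dots,c_L\in\R^n$ and $s_1,\dots,s_L>0$ satisfy $\|c_i-c_j\|_2\ge\max\{s_i,s_j\}$ for $i\ne j$, and let $a_i=\max\{\alpha/2,e^{-\kappa s_i}\}$. Then $\int\max_ia_i\phi(x-c_i)\,dx\ge1$.
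\end{lemma}

Let $r_0=(1+\eta/2)\rho$. The algorithm maintains a family of closed balls of radius at most $r_0$, one of which contains $\mu$. A ball $B(c,r)$ has {\em slack} $s=(1+\eta)\rho-r>0$ and {\em weight} $\omega=\alpha\Lambda(r)$. By Lemma~\ref{lem:Lambda} and \eqref{eq:beta},
\begin{equation}\label{eq:weight}
\omega\ge(1+\beta)\max\{\alpha/2,e^{-\kappa s}\}.
\end{equation}
Choose $\xi,\eps>0$, depending only on $d$ and $\eta$, so that
\begin{equation}\label{eq:xi}
\Lambda(r_0)\big(2\kappa\xi+2\sqrt{\xi r_0}+\eps\big)+\eps<\beta/(2L).
\end{equation}
We apply Lemma~\ref{lem:rep} with this $L$, and with $\gamma$ small enough for both this $\eps$ and the first stage. The rest of the argument is deterministic.

\boxit{{\bf Algorithm} {\tt RefineBalls}
\begin{enumerate}
\item Take an $(\eta\rho/4)$-net of $V_1\cap\bigcup_{c\in\mathcal C}B(c,R)$. Let $\mathcal F$ consist of the balls of radius $r_0$ around its points.
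\item Scan $\mathcal F$ in order of increasing slack. Select a ball if its center is farther than its slack from all centers selected so far. If fewer than $L$ balls are selected, return their centers.
\item Let $B(c_i,r_i)$, $i\in[L]$, be the first $L$ selected balls, with weights $\omega_i$. Partition $\R^n$ into cells $K_i$ according to which $\omega_i\phi(x-c_i)$ is largest, breaking ties by index. Let $g_i=\int_{K_i}\phi(x-c_i)\,dx$. Find $i$ with
\begin{equation}\label{eq:deficit}
\omega_ig_i\ge|T\cap K_i|/|T|+\beta/(2L).
\end{equation}
\item Obtain $V$ from {\tt FindSubspace} with cell $K_i$, subspace $\mathrm{span}(c_1,\dots,c_L)$, radius $\max\{1,r_0\}$ and accuracy $\eps$.
\item Remove $B(c_i,r_i)$ from $\mathcal F$. If $r_i\ge2\xi$, add the balls of radius $r_i-\xi$ around the points of a $\xi$-net of $V\cap B(c_i,r_i)$. Go to Step 2.
\end{enumerate}}

We first check that Steps 3 and 4 can be carried out. The selected centers and their slacks satisfy the hypothesis of Lemma~\ref{lem:pack}. By \eqref{eq:weight},
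$$\sum_i\omega_ig_i=\int\max_i\omega_i\phi(x-c_i)\,dx\ge1+\beta.$$
Since $\sum_i|T\cap K_i|/|T|=1$, some $i$ satisfies \eqref{eq:deficit} even with margin $\beta/L$. Each $K_i$ is an intersection of $L-1$ halfspaces with normals $c_i-c_j$, as Step 4 requires. In particular, $g_i$ is the Gaussian measure of a polyhedron in at most $L$ dimensions. So $\omega_ig_i$ can be computed to accuracy $\beta/(4L)$ on a grid of bounded size, which is enough to find $i$.

\begin{claim}
If $\mu\in B(c_i,r_i)$, then the subspace of Step 4 satisfies $\dist(\mu,V)\le r_i-2\xi$.
\end{claim}
\begin{proof}
Let $r=\dist(\mu,V)$. Since $c_i\in V$, we have $r\le r_i$. Suppose that $r>r_i-2\xi$. Then $\|\Pi_V\mu-c_i\|_2^2\le r_i^2-r^2\le4\xi r_0$. Membership of $x$ in $K_i$ depends only on $\Pi_Vx$, and the total variation distance between two identity covariance Gaussians is at most the distance between their means. Hence $\Pr[G\in K_i]\ge g_i-2\sqrt{\xi r_0}$.

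By Lemma~\ref{lem:Lambda}, $(1-2\kappa\xi)\omega_i\le\alpha\Lambda(r)\le\omega_i\le\Lambda(r_0)$. Using \eqref{eq:xi} and \eqref{eq:deficit}, we get
$$\alpha\Lambda(r)(\Pr[G\in K_i]-\eps)\ge\omega_ig_i-\Lambda(r_0)\big(2\kappa\xi+2\sqrt{\xi r_0}+\eps\big)>|T\cap K_i|/|T|+\eps.$$
This contradicts \eqref{eq:local}.
\end{proof}

Initially, some ball of $\mathcal F$ contains $\mu$. This follows from \eqref{eq:first}, because $\Pi_{V_1}\mu$ is within $R$ of $\mathcal C\subset V_1$. By the claim, Step 5 preserves this property. At termination, the center of a ball containing $\mu$ is within its slack of a returned center. So the error is at most $r+s=(1+\eta)\rho$, and the list has fewer than $L$ elements.

Finally, all the subspaces have bounded dimension, so all the nets have bounded size. Each iteration replaces a ball by a bounded number of balls whose radius is smaller by $\xi$. The number of iterations is therefore bounded, and the running time follows. \qed

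\subsection{The Filter: Proof of Proposition~\ref{prop:main}}\label{ssec:filter}
Set
$$\theta=\frac{\eps}{2\sqrt{2d}\,3^d},\qquad U=\frac{4\cdot9^d}{\eps},\qquad\gamma=\frac{\eps\theta}{8(d+1)U},\qquad\ell=\left\lceil\big(16d\,4^dR^{2d}/\gamma\big)^2\right\rceil.$$

\boxit{{\bf Algorithm} {\tt FindSubspace}
\begin{enumerate}
\item Set $w_x=1$ for $x\in T\cap K$, and $w_x=0$ for the other $x\in T$.
\item Set $V=V_0$. For $j=1,\dots,\ell$:
\begin{enumerate}
\item For $k\in[2d]$, view $M_k=\Pi_{V^\perp}^{\otimes k}\,\frac1{|T|}\sum_{x\in T}w_xH_k(x)$ as an $n^{\lceil k/2\rceil}\times n^{\lfloor k/2\rfloor}$ matrix. Let $F_k$ be the truncation of its SVD to the top $\ell$ singular values.
\item If $\|F_k\|_*\le\theta\ell$ for all $k$, reshape each $F_k$ into an $n\times n^{k-1}$ matrix, add to $V$ its left singular vectors with singular value above $\theta$, and {\bf return} $V$.
\item Otherwise pick $k=k_j$ with $\|F_k\|_*>\theta\ell$. Write the SVD as $F_k=\sum_t\sigma_tB_t$, where $\sigma_t>0$ and the $B_t$ are orthonormal rank-one matrices. Let $A_j=\frac1\ell\sum_tB_t$.
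\item Define the positive semidefinite matrix $\Gamma_j$ by $y^T\Gamma_jy=\frac1\ell\sum_t\sum_{s\in[k]}\|B_t[y,\{s\}]\|_F^2$. Let $W_j$ be the span of its eigenvectors with eigenvalue above $1/\ell$. Replace $V$ by $V+W_j$.
\end{enumerate}
\item Let $\psi(x)=\frac1\ell\sum_{j=1}^\ell|\ip{A_j}{H_{k_j}(x)}|$ and $\psi^*=\max\{\psi(x):w_x>0\}$. Multiply each $w_x$ by $1-\psi(x)/\psi^*$, and go to Step 2.
\end{enumerate}}

\paragraph{Dimension and Running Time.}
In Step 2(c), every $B_t$ lies in $(V^\perp)^{\otimes k}$. Hence $\frac1{|T|}\sum_xw_x\ip{A_j}{H_k(x)}=\ip{A_j}{M_k}=\|F_k\|_*/\ell>\theta$, and in Step 3
\begin{equation}\label{eq:total}
\sum_{x\in T}w_x\psi(x)>\theta|T|.
\end{equation}
In particular $\psi^*>0$. Step 3 sets some positive weight to zero, so it runs at most $|T|$ times. Each value of $j$ costs $O_d(|T|n^{2d}+n^{3d})$ operations, which gives the running time.

The matrix $\Gamma_j$ has trace at most $2d$ and vanishes on the current $V$. Thus $\dim W_j\le2d\ell$, and the spaces $W_j$ of one pass are mutually orthogonal. In Step 2(b) we have $\|F_k\|_F\le\theta\ell$, so each $k$ adds at most $\ell^2$ dimensions. Altogether, $\dim V\le\dim V_0+4d\ell^2$.

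\paragraph{Correctness.}
Assume from now on the hypotheses of \eqref{eq:local}. We first show that the good samples keep almost all of their weight.

\begin{lemma}\label{lem:keep}
In every execution of Step 3, $\E_S[\psi(X)]\le2\gamma$. At termination, $\sum_{x\in S\cap K}(1-w_x)\le(2\gamma/\theta)|S|$.
\end{lemma}
\begin{proof}
Let $\nu=\Pi_{V_0^\perp}\mu$, so that $\|\nu\|_2\le R$. Fix $j$ and let $k=k_j$. There are at most $\ell$ matrices $B_t$, so $\|A_j\|_*\le1$ and $\|A_j\|_F\le\ell^{-1/2}$.

Let $J\subseteq[k]$ be nonempty and pick $s\in J$. Since $B_t\in(V_0^\perp)^{\otimes k}$, we have $B_t[\mu,J]=B_t[\nu,J]$. View this tensor as a matrix by keeping each remaining mode on its original side. It has rank at most one, so its nuclear and Frobenius norms agree. By Cauchy--Schwarz,
$$\|A_j[\mu,J]\|_*\le\frac{R^{|J|-1}}{\ell}\sum_t\|B_t[\nu,\{s\}]\|_F\le R^{2d-1}\sqrt{\nu^T\Gamma_j\nu}\le R^{2d-1}\Big(\frac R{\sqrt\ell}+\sqrt{2d}\,\|\Pi_{W_j}\nu\|_2\Big).$$
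Expand $H_k((X-\mu)+\mu)$ by Fact~\ref{fact:hermite}(c), and apply Definition~\ref{def:rep}(ii) to each of the at most $4^d$ terms. This gives
$$\E_S|\ip{A_j}{H_k(X)}|\le\frac1{\sqrt\ell}+\gamma+2\cdot4^dR^{2d-1}\Big(\frac R{\sqrt\ell}+\sqrt{2d}\,\|\Pi_{W_j}\nu\|_2\Big).$$
The $W_j$ are mutually orthogonal, so $\frac1\ell\sum_j\|\Pi_{W_j}\nu\|_2\le R/\sqrt\ell$. Averaging over $j$, we obtain
$$\E_S[\psi(X)]\le\gamma+16d\,4^dR^{2d}/\sqrt\ell\le2\gamma.$$

Step 3 therefore removes at most $2\gamma|S|/\psi^*$ weight from $S$. By \eqref{eq:total}, it removes at least $\theta|T|/\psi^*$ weight from $T$. At most $|T|$ weight is removed in total, so the values $1/\psi^*$ sum to at most $1/\theta$. The second statement follows.
\end{proof}

Next, the final weights satisfy the Gaussian bound on squares in every direction orthogonal to $V$.

\begin{lemma}\label{lem:square}
At termination, let $v\perp V$ be a unit vector, and let $\deg p\le d$ and $\E[p(Z)^2]=1$. Then $\frac1{|T|}\sum_{x\in T}w_x\,p(v\cdot x)^2\le|T\cap K|/|T|+\eps$.
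\end{lemma}
\begin{proof}
In Step 2(b), the top $\ell$ singular values of $M_k$ average at most $\theta$, so $\|M_k-F_k\|_\op\le\theta$. The vectors added in that step ensure that $|\ip{F_k}{v^{\otimes k}}|\le\theta$. By Fact~\ref{fact:hermite}(a), for all $k\in[2d]$,
$$\Big|\frac1{|T|}\sum_xw_xh_k(v\cdot x)\Big|=|\ip{M_k}{v^{\otimes k}}|\le2\theta.$$
Write $p^2=1+\sum_{k=1}^{2d}b_kh_k$. By Fact~\ref{fact:hermite}(d), $\sum_kb_k^2\le9^d$, and so $2\theta\sum_k|b_k|\le\eps$. The constant term contributes at most $|T\cap K|/|T|$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:local}]
Let $r=\dist(\mu,V)$. If $r=0$, then \eqref{eq:local} follows from Definition~\ref{def:rep}(i). Otherwise let $v=(\mu-\Pi_V\mu)/r$, so that $v\cdot\mu=r$. Let $p$ attain the maximum defining $\Lambda(r)$, and put $q(z)=p(z+r)/\sqrt{\Lambda(r)}$. Then $\E[q(Z)^2]=1$. Define
$$f(x)=\mathbf 1_K(x)\,\min\{q(v\cdot(x-\mu))^2,\,U\}.$$
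The normals of $K$ are orthogonal to $v$, so the two factors are independent under $G$. By Fact~\ref{fact:hermite}(d), the truncation lowers $\E[q(Z)^2]$ by at most $\E[q(Z)^4]/U\le\eps/4$. Hence $\E[f(G)]\ge\Pr[G\in K]-\eps/4$.

For $0\le t<U$, the set $\{q^2>t\}$ is a union of at most $d+1$ disjoint intervals. So $\{f>t\}$ is a disjoint union of at most $d+1$ intersections of at most $L+2$ halfspaces. Integrating Definition~\ref{def:rep}(i) over $t$ gives $\E_S[f(X)]\ge\E[f(G)]-(d+1)\gamma U$. With Lemma~\ref{lem:keep},
$$\frac1{|S|}\sum_{x\in S}w_xf(x)\ge\Pr[G\in K]-\frac\eps4-(d+1)\gamma U-\frac{2\gamma U}\theta\ge\Pr[G\in K]-\eps.$$
Since $p(v\cdot x)^2\ge\Lambda(r)f(x)\ge0$ and $|S|\ge\alpha|T|$,
$$\frac1{|T|}\sum_{x\in T}w_x\,p(v\cdot x)^2\ge\alpha\Lambda(r)(\Pr[G\in K]-\eps).$$
Comparing with Lemma~\ref{lem:square} proves \eqref{eq:local}, and with it Proposition~\ref{prop:main}.
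\end{proof}

\section{SQ and Low-Degree Lower Bounds}\label{sec:lb}

\subsection{Moment Matching up to the Threshold}

\begin{lemma}\label{lem:match}
Let $d\ge0$ and $0<r<\rho_d(\alpha)$. There is a distribution $A=\alpha N(r,1)+(1-\alpha)E$ on $\R$ whose first $2d+1$ moments are those of $N(0,1)$, and with $\chi^2(A,N(0,1))<\infty$.
\end{lemma}
\begin{proof}
On polynomials of degree at most $2d+1$, define
$$\mathcal L(q)=\big(\E[q(Z)]-\alpha\E[q(Z+r)]\big)/(1-\alpha).$$
Then $\mathcal L(1)=1$. Since $r<\rho_d(\alpha)$, we also have $\mathcal L(p^2)>0$ for every nonzero $p$ of degree at most $d$.

The operator $(\mathcal S_\sigma q)(x)=\E[q(x+\sigma Z)]$ is invertible on this space, fixes constants, and tends to the identity as $\sigma\to0$. So for some $\sigma\in(0,1)$, the functional $\mathcal L\circ\mathcal S_\sigma^{-1}$ has the same two properties. By Gauss quadrature~\cite[Chapter I]{Chi78}, any such functional is the expectation under a distribution $E_0$ supported on $d+1$ points.

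Let $E=E_0*N(0,\sigma^2)$. The expectation of $q$ under $E$ is that of $\mathcal S_\sigma q$ under $E_0$, namely $\mathcal L(q)$. This gives the moments. Finally, $A$ is a finite mixture of Gaussians with variances in $(0,1]$, so its $\chi^2$-divergence is finite.
\end{proof}

Fix $r$ with $\delta<r<\rho_d(\alpha)$, take $A$ from the lemma, and let $\chi=\chi^2(A,N(0,1))$. For a unit vector $v$, let $\mathbf P_v$ be distributed as $A$ along $v$ and as an independent standard Gaussian on $v^\perp$. It contains $N(rv,I)$ as a component of weight $\alpha$. Its density relative to $N(0,I)$ is $1+g_v$, where $g_v(x)=\sum_{k\ge2d+2}b_kh_k(v\cdot x)$ and $\sum_kb_k^2=\chi$. In $L^2(N(0,I))$,
\begin{equation}\label{eq:corr}
|\ip{g_v}{g_{v'}}|=\Big|\sum_kb_k^2(v\cdot v')^k\Big|\le\chi\,|v\cdot v'|^{2d+2}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:sq}}
We follow the correlation argument of~\cite{DKS17}. Let $\tau=n^{-(d+1)(1/2-c)}$ and $\vartheta=n^{-1/2+3c/4}$. A random choice gives a set $\mathcal V$ of $2^{\Omega(n^{3c/2})}$ unit vectors whose pairwise inner products are at most $\vartheta$ in absolute value.

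Suppose that a query $q$ has $|\ip q{g_v}|>\tau$ for $t$ vectors $v\in\mathcal V$. Summing these $g_v$ with suitable signs and using \eqref{eq:corr}, we get $t^2\tau^2\le\chi(t+t^2\vartheta^{2d+2})$. Since $\vartheta^{2d+2}=o(\tau^2)$, it follows that $t\le2\chi/\tau^2$ for large $n$.

Let the oracle answer with the expectation under $N(0,I)$ whenever this is a valid answer. Fix the algorithm's random bits. For all but $2^{n^c}\poly(n)$ vectors $v\in\mathcal V$, its run on $\mathbf P_v$ is the same as its run on $N(0,I)$, and so produces the same list.

If one point is within $\delta$ of $t$ of the means $rv$, then these means have average squared distance at most $\delta^2$ from their centroid. Thus $r^2(1-1/t-\vartheta)\le\delta^2$, and $t=O(1)$ because $\delta<r$. For a uniformly random $v\in\mathcal V$, the success probability is therefore at most $2^{n^c}\poly(n)/|\mathcal V|=o(1)$. \qed

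\subsection{Low-Degree Tests}
A list-decoder with error $\delta$ also distinguishes $\mathbf P_v$ from $N(0,I)$. Indeed, the direction $u$ of some list element has $u\cdot v\ge\sqrt{1-\delta^2/r^2}$. The right tail of $A$ shows that $A\ne N(0,1)$, so some $b_k$ is nonzero. The mean of $h_k(u\cdot x)$ is $b_k(u\cdot v)^k$ under $\mathbf P_v$ and $0$ under $N(0,I)$, with bounded variance in both cases. A median-of-means test detects this difference from a number of fresh samples logarithmic in the list size.

The following standard calculation (cf.~\cite{MW21}) shows that polynomials of polylogarithmic degree need $n^{d+1-o(1)}$ samples for this testing problem.

\begin{proposition}\label{prop:ld}
Let $v$ be uniform on the unit sphere. The likelihood ratio of $\E_v[\mathbf P_v^{\otimes m}]$ to $N(0,I)^{\otimes m}$, projected onto polynomials of total degree at most $D$, has squared norm at most $\exp(\chi m(D/n)^{d+1})$.
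\end{proposition}
\begin{proof}
Expand $\E_v\prod_{i\le m}(1+g_v(x_i))$ in the Hermite basis, and let $v'$ be an independent copy of $v$. The squared norm is
$$\sum_t\binom mt\sum_{k_1+\dots+k_t\le D}\E\prod_{i=1}^tb_{k_i}^2(v\cdot v')^{k_i}\le\sum_{t\le D/(2d+2)}\frac{(\chi m)^t}{t!}\,\E\big[(v\cdot v')^{(2d+2)t}\big],$$
where every $k_i\ge2d+2$. The bound $\E[(v\cdot v')^{2j}]\le(2j/n)^j$ completes the proof.
\end{proof}

\appendix
\section*{APPENDIX}

\section{Proof of Lemma~\ref{lem:Lambda}}\label{app:Lambda}
On polynomials of degree at most $d$, differentiation acts by $\partial h_j=\sqrt j\,h_{j-1}$, so it has norm $\sqrt d$. The shift by $r$ is $B(r)=e^{r\partial}$, and $\Lambda(r)=\|B(r)\|_\op^2$. This gives continuity, $\Lambda(0)=1$, and $\Lambda(r+s)\le e^{\kappa s}\Lambda(r)$.

In the basis $h_0,\dots,h_d$, the matrix $B(r)$ is upper triangular, with entries
$$B(r)_{ij}=\sqrt{j!/i!}\;r^{j-i}/(j-i)!\qquad(i\le j).$$
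For $r>0$, the entries of $B(r)^TB(r)$ are positive and nondecreasing in $r$, and the off-diagonal ones are strictly increasing. By the Perron--Frobenius theorem, $\Lambda$ is strictly increasing. The entry $B(r)_{0d}$ is $r^d/\sqrt{d!}$, and all others are $O_d(1+r^{d-1})$. So $B(r)_{0d}^2\le\Lambda(r)\le\|B(r)\|_F^2$ gives the two polynomial bounds. Now \eqref{eq:bounds} and the asymptotics as $\alpha\to0$ follow.

For the asymptotics as $d\to\infty$, let $t=\lceil\sqrt d\rceil$ and $p=t^{-1/2}\sum_{d-t<j\le d}h_j$. The recurrence $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives $\E[Zp(Z)^2]=\frac2t\sum_{j=d-t+2}^d\sqrt j=(1-o(1))\kappa$. By Jensen's inequality,
$$\Lambda(r)\ge\E\big[p(Z)^2e^{rZ-r^2/2}\big]\ge\exp\big((1-o(1))\kappa r-r^2/2\big).$$
For any fixed $\eps>0$ and large $d$, this exceeds $1/\alpha$ at $r=(1+\eps)\log(1/\alpha)/\kappa$.

Finally, $B(r)^{-1}=B(-r)$ is conjugate to $B(r)$ by a diagonal sign matrix, so the singular values of $B(r)$ are closed under inversion. Computing $\|B(r)\|_F^2$ gives $\Lambda+1/\Lambda=2+r^2$ for $d=1$, and $\Lambda+1+1/\Lambda=3+3r^2+r^4/2$ for $d=2$. Setting $\Lambda=1/\alpha$ yields \eqref{eq:closed}. \qed

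\section{Proof of Lemma~\ref{lem:pack}}\label{app:pack}
Consider a family of any size that satisfies the separation condition and has $\int\max_ia_i\phi(x-c_i)\,dx<1$. The same inequality then holds for every subfamily. We show that the family has $O(1/\alpha)+e^{O(\kappa^2)}$ members. Let $s^*=\sqrt{8\log(16/\alpha)}$.

\paragraph{Large slacks.} Suppose that $t=\lceil4/\alpha\rceil\le5/\alpha$ members have $s_i\ge s^*$. Within this subfamily, each $N(c_i,I)$ gives its own Voronoi cell probability at least $1-te^{-(s^*)^2/8}\ge1/2$. The integral is then at least $t\alpha/4\ge1$, a contradiction. So at most $4/\alpha$ members have $s_i\ge s^*$.

\paragraph{One scale.} Suppose that $t\ge2$ members have $s_i\in[s,2s]$, where $s\le s^*$. For this subfamily, $\int\max_i\phi(x-c_i)\,dx\le e^{2\kappa s}$. Let $g=\E\max_{i\le t}Z_i=\Theta(\sqrt{\log t})$, where the $Z_i$ are independent standard Gaussians, and let $\sigma=\min\{s/2,g\}$. Applying Fact~\ref{fact:wills} to the points $\sigma e_1,\dots,\sigma e_t$, and then Jensen's inequality, gives
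$$e^{2\kappa s}\ge\E\big[e^{\sigma\max_iZ_i-\sigma^2/2}\big]\ge e^{\sigma g/2}.$$
Hence $g\le8\kappa$ or $g^2\le4\kappa s$. In both cases $\log t=O(\kappa^2+\kappa s^*)$.

\paragraph{The number of scales.} Let $s_1$ be the smallest slack, and let $i\ne1$ have $s_i\le1$. Let $u$ be the unit vector pointing from $c_1$ to $c_i$. Bound the maximum from below by its $i$-th term on $\{x:u\cdot(x-c_1)>\kappa+2\}$, and by its first term elsewhere. Since $1-\kappa s_1\le a_1\le1$ and $\|c_i-c_1\|_2\ge s_i$,
\begin{align*}
1&>1-\kappa s_1-\Pr[Z>\kappa+2]+e^{-\kappa s_i}\Pr[Z+s_i>\kappa+2]\\
&=1-\kappa s_1+\E\Big[\mathbf 1_{Z>\kappa+2}\big(e^{s_iZ-s_i^2/2-\kappa s_i}-1\big)\Big]\;\ge\;1-\kappa s_1+s_i\Pr[Z>\kappa+2].
\end{align*}
Thus $s_i\le e^{O(\kappa^2)}s_1$. It follows that all slacks below $s^*$ are covered by $O(\kappa^2+s^*)$ intervals $[s,2s]$ with $s\le s^*$.

\medskip
Combining the three parts, the family has at most $4/\alpha+e^{C(\kappa^2+\kappa s^*)}$ members, for an absolute constant $C$. Since $C\kappa s^*\le(s^*)^2/16+4C^2\kappa^2$, the second term is at most $\sqrt{16/\alpha}\;e^{O(\kappa^2)}\le16/\alpha+e^{O(\kappa^2)}$. As $\kappa^2=4d$, the lemma follows. \qed

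\end{document}
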